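\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,mathtools,amssymb}
\usepackage{cite}

\DeclareMathOperator{\tra}{tr}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\BetaDist}{Beta}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\tr}[1]{\tra\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\EV}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\p}[1]{\left(#1\right)}
\newcommand{\Qh}{\hat{Q}_{\mathcal{P}}}
\def\half{\frac{1}{2}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}
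\numberwithin{prop}{subsection}

\title{Uniform phase retrieval from binary questions:\\ A short proof by bracketing with projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that, for each of $m$ random $n$-dimensional subspaces of $\R^{2n}$ or $\C^{2n}$, we learn whether an unknown unit vector lies closer to the subspace or to its orthogonal complement. Domel-White and Bodmann proved that $m\ge C\delta^{-2}n^2\log(\delta^{-1}n)$ such questions allow an eigenvector computation to recover all unit vectors simultaneously, up to phase, with accuracy $\delta$. We give a short proof of their theorem, with its explicit constants and for every $n$. The proof places the projection selected by each answer between two projections that do not depend on the input, as long as the input stays in a small ball. The concentration inequality for a single input then applies to the whole ball, and no estimates for Hamming distances or random tessellations are needed. A scalar form of the same argument shows that $m\ge C\delta^{-2}n\log(\delta^{-1}n)$ questions already suffice.
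\end{abstract}

\section{Introduction}\label{sec:Intro}

This note deals with the recovery of a unit vector, up to a unimodular factor, from one-bit information about the lengths of its projections. The problem combines phase retrieval from subspace components \cite{BE,CCPW} with one-bit compressed sensing \cite{JLBB,PV13}. Versions with Gaussian measurement vectors were treated by Mroueh and Rosasco \cite{MR} and by Chen and Yuan \cite{CY}.

We work in the model of Domel-White and Bodmann \cite{DWB}. Each measurement presents a random pair of complementary subspaces of equal dimension and reports the one nearer to the input $x$. One averages the projections onto the reported subspaces and estimates $X=xx^*$ by the projection $\hat X$ onto a top eigenvector of the average. Two error bounds are proved in \cite{DWB}.

\emph{Pointwise Bound.} For an input fixed in advance, $m\ge C\delta^{-2}n\log(n)$ questions give $\|\hat X-X\|<\delta$ with high probability \cite[Theorem 2.3.3]{DWB}. This follows quickly from the matrix Bernstein inequality.

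\emph{Uniform Bound.} With $m\ge C\delta^{-2}n^2\log(\delta^{-1}n)$ questions, one draw of the subspaces serves all inputs with high probability \cite[Theorem 3.3.1]{DWB}. The precise statement is Theorem~\ref{thm:Uniform} below.

The uniform bound is the harder result because the answers are discontinuous functions of $X$. In \cite[Section 3.2]{DWB} this is overcome by bounding the Hamming distance between the answers for $X$ and $Y$ in terms of $\norm{X-Y}$, for all pairs at once. That argument uses the soft Hamming distance of Plan and Vershynin \cite{PV14}, a uniform concentration theorem for Hamming distances, the spectral decomposition of a $2\times2$ corner of a random projection, and separate geometric estimates on the circle and on the Bloch sphere.

Our goal is to replace all of these steps by one observation. On a small ball of inputs, most questions have a constant answer. For the remaining questions, the reported projection lies between $0$ and $I$ whatever the answer is. Since $0$ and $I$ are projections too, the average is enclosed, on the whole ball, between two averages of independent random projections. These obey the same inequality that proves the pointwise bound, and a union bound over the balls finishes the proof.

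The ingredients have precedents. Enclosing a class of functions between finitely many pairs is the bracketing method of Blum and DeHardt, see \cite[Section 2.4]{vdVW}; we apply it in the semidefinite order. Setting aside the measurements that are close to a threshold at a net point is common in quantized sensing \cite{Boufounos,JLBB,XJ,CLDN}, and the soft Hamming distance is a device of this kind. Our estimate for the probability of being close to the threshold also occurs in \cite[Section 3.2]{DWB}. Abdalla, Balan and Chen \cite{ABC} give a general covering argument for Gaussian measurements with jump discontinuities. The saving here comes from absorbing the exceptional measurements into the brackets, so that they never have to be counted.

Scalar brackets yield a stronger conclusion: $m\ge C\delta^{-2}n\log(\delta^{-1}n)$ questions suffice for uniform recovery. Chen and Yuan obtained a comparable rate for a spectral estimator in their Gaussian model and noted that the uniform rate in \cite{DWB} is worse \cite[Theorem 2.6 and Remark 2.8]{CY}. We are not aware of an earlier near-linear uniform bound for the subspace model.

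The remainder of this section sets up the model and collects standard facts. Section~\ref{sec:Pointwise} is a condensed version of the pointwise argument in \cite[Section 2]{DWB}, included so that no result of that paper is assumed. Sections~\ref{subsec:Ball} and~\ref{subsec:Uniform} contain the new proof of the uniform bound. The improved bound is in Section~\ref{subsec:Linear}, on which nothing else depends.

\textbf{Notation:} As in \cite{DWB}, $\F$ is $\R$ or $\C$, with $\beta=\half$ or $\beta=1$ respectively, and $\Proj_\F(r,2n)$ is the set of orthogonal projections of rank $r$ on $\F^{2n}$. We abbreviate $k:=\beta n$, so $k\ge1$ unless the space is $\R^2$. Matrices carry the operator norm $\norm{\cdot}$ and the semidefinite order $\preceq$. The letters $X$ and $Z$, with or without subscripts, denote elements of $\Proj_\F(1,2n)$.

\subsection{Binary Questions and the Recovery Program}

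Throughout, $\cl P=\{P_j\}_{j=1}^m$ consists of independent projections, each uniformly distributed in $\Proj_\F(n,2n)$. The answer to the $j$th question is the sign of
\[
    \xi_j(X):=\tr{P_jX}-\tfrac12 .
\]

\begin{definition}
Put $\hat P_j(X):=P_j$ if $\xi_j(X)\ge0$ and $\hat P_j(X):=I-P_j$ otherwise, and let
\[
    \Qh(X):=\frac1m\sum_{j=1}^m\hat P_j(X),\qquad Q(X):=\EV{\hat P_1(X)}.
\]
The \emph{estimate} $\hat X$ is any solution of the Principal Eigenspace Program
\begin{equation}\tag{PEP}
    \text{maximize } \tr{\Qh(X)Y}\quad\text{subject to } Y\succeq0,\ \tr{Y}\le1 .
\end{equation}
\end{definition}

The opposite convention for the ties $\xi_j(X)=0$ would change nothing below. The solutions of (PEP) are the convex combinations of rank-one projections onto top eigenvectors of $\Qh(X)$. In particular $\|\hat X-X\|\le1$, so in all proofs we may assume $\delta\le1$.

\subsection{Rank-One Projections, Nets and Matrix Concentration}

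For $X,Y\in\Proj_\F(1,2n)$, the matrix $X-Y$ has trace zero and rank at most two. It therefore equals $\norm{X-Y}(aa^*-bb^*)$ for some orthonormal vectors $a,b$. Consequently
\begin{equation}\label{eq:Dist}
    1-\tr{XY}=\tfrac12\tr{(X-Y)^2}=\norm{X-Y}^2,
\end{equation}
and for self-adjoint $M$,
\begin{equation}\label{eq:Lip}
    \abs{\tr{M(X-Y)}}\le\p{\lambda_{\max}(M)-\lambda_{\min}(M)}\norm{X-Y}\le2\norm{M}\norm{X-Y}.
\end{equation}

The unit sphere of $\R^d$ has an $\eta$-net with at most $(1+2/\eta)^d$ points \cite[Corollary 4.2.13]{Vershynin}. The real dimension of $\F^{2n}$ is $4k$, and \eqref{eq:Dist} gives $\norm{xx^*-yy^*}^2=1-\abs{\langle x,y\rangle}^2\le\norm{x-y}_2^2$ for unit vectors. Hence $\Proj_\F(1,2n)$ has an $\eta$-net $\cl N_\eta$ with
\begin{equation}\label{eq:Net}
    \abs{\cl N_\eta}\le(1+2/\eta)^{4k}.
\end{equation}

The matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} states that independent, centered, self-adjoint $d\times d$ matrices $S_j\preceq I$ satisfy
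\[
    \mathbb P\Big\{\lambda_{\max}\Big(\sum_jS_j\Big)\ge t\Big\}\le d\exp\p{-\frac{t^2/2}{v+t/3}}\quad\text{for } t>0,\qquad v=\Big\|\sum_j\EV{S_j^2}\Big\|.
\]
Let $E_1,\dots,E_m$ be independent, identically distributed orthogonal projections on $\F^{2n}$, whose rank may be random, and let $M$ be their mean. For $S_j=\pm(E_j-M)$ we have $v=m\norm{M-M^2}\le m/4$. Thus, for either sign,
\begin{equation}\label{eq:Bernstein}
    \mathbb P\Big\{\lambda_{\max}\Big(\pm\frac1m\sum_{j=1}^m\p{E_j-\EV{E_j}}\Big)\ge u\Big\}\le2n\,e^{-mu^2},\qquad 0<u\le\tfrac34 .
\end{equation}

\section{Recovery of a single input}\label{sec:Pointwise}

The treatment of a fixed input has two steps:
\begin{enumerate}
    \item[(1)] By symmetry, $X$ is the projection onto the top eigenspace of $Q(X)$.
    \item[(2)] The recovery error is at most a multiple of $\|\Qh(X)-Q(X)\|$, which is small by \eqref{eq:Bernstein}.
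\end{enumerate}

\subsection{The mean $Q(X)$ and its spectral gap}

\begin{lem}\label{lem:Mean}
For every $X$, the variable $\xi=\xi_1(X)$ has density $c(1-4t^2)^{k-1}$ on $(-\half,\half)$, where $c=4^{1-k}/B(k,k)$. Moreover $Q(X)=\mu_1X+\mu_2(I-X)$ with
\[
    \mu_1=\half+\frac{c}{4k},\qquad \mu_2=\half-\frac{c}{4k(2n-1)} .
\]
The gap $\gamma:=\mu_1-\mu_2$ lies in $(0,1]$, and if $k\ge1$, then
\begin{equation}\label{eq:Margin}
    \Prob{\abs{\xi}\le\eta}\le8k\gamma\eta\qquad\text{for all }\eta>0 .
\end{equation}
\end{lem}
\begin{proof}
By rotational invariance, $\tr{P_1X}$ is distributed as $\sum_{i\le n}\abs{g_i}^2/\sum_{i\le2n}\abs{g_i}^2$ for a standard Gaussian vector $g\in\F^{2n}$. This ratio has the law $\BetaDist(k,k)$, which gives the density.

The self-adjoint matrix $Q(X)$ commutes with every unitary on $\F^{2n}$ that commutes with $X$. So it acts as a scalar $\mu_1$ on $\Ran(X)$ and as a scalar $\mu_2$ on $\Ran(X)^\perp$. Here $\mu_1=\mathbb E\tra[\hat P_1(X)X]=\half+\mathbb E\abs{\xi}$, and
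\[
    \mathbb E\abs{\xi}=2c\int_0^{1/2}t(1-4t^2)^{k-1}\,dt=\frac{c}{4k}.
\]
The identity $\tr{Q(X)}=n$ determines $\mu_2$. We obtain $\gamma\ge c/(4k)$, while $\gamma\le1$ because $0\preceq Q(X)\preceq I$. For $k\ge1$ the density is at most $c\le4k\gamma$, which proves \eqref{eq:Margin}.
\end{proof}

These are the constants $\mu_1,\mu_2$ of \cite[Proposition 2.1.2]{DWB}. To read off the dependence of the bounds on $n$, we record that
\begin{equation}\label{eq:Gap}
    \gamma^2=\p{\frac{2n}{2n-1}}^2\frac{\Gamma(k+\half)^2}{4\pi\,\Gamma(k+1)^2}\ge\frac{1+1/n}{4\pi(k+\half)}\ge\frac1{4\pi k}.
\end{equation}
The equality is the duplication formula. The inequalities use $\Gamma(k+1)^2\le\Gamma(k+\half)\Gamma(k+\frac32)$ and $n\le2k$.

\subsection{Accuracy of $\hat X$ (Pointwise Result)}

\begin{lem}\label{lem:Error}
Let $M\succeq0$ be nonzero and let $Y$ solve (PEP) with $M$ in place of $\Qh(X)$. Then
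\[
    \norm{Y-X}\le2\gamma^{-1}\norm{M-Q(X)} .
\]
\end{lem}
\begin{proof}
By convexity of the norm we may take $Y$ to be a rank-one projection. Since $Q(X)=\mu_2I+\gamma X$ and $\tr{MY}\ge\tr{MX}$, equations \eqref{eq:Dist} and \eqref{eq:Lip} give
\[
    \gamma\norm{X-Y}^2=\tr{Q(X)(X-Y)}\le\tr{(Q(X)-M)(X-Y)}\le2\norm{M-Q(X)}\norm{X-Y}.\qedhere
\]
\end{proof}

The next statement is \cite[Theorem 2.3.3]{DWB}, with $4$ in place of $14/3$.

\begin{thm}\label{thm:Pointwise}
Fix $X$ and $\delta,D>0$, and suppose $m\ge4\gamma^{-2}\delta^{-2}(\log(4n)+D)$. Then $\|\hat X-X\|<\delta$ outside an event of probability at most $e^{-D}$.
\end{thm}
\begin{proof}
Apply \eqref{eq:Bernstein} with both signs to $E_j=\hat P_j(X)$ and $u=\gamma\delta/2$. It gives $\|\Qh(X)-Q(X)\|<\gamma\delta/2$ outside an event of probability at most $4ne^{-mu^2}\le e^{-D}$. Now use Lemma~\ref{lem:Error}.
\end{proof}

\section{From a single input to all inputs}\label{sec:Uniform}

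The passage to a uniform bound also has two steps:
\begin{enumerate}
    \item[(1)] Brackets extend the concentration of $\Qh(X)$ from one input to a ball of inputs, with the same bound on the failure probability.
    \item[(2)] A union bound over a net covers all inputs.
\end{enumerate}

\subsection{Concentration of $\Qh(X)$ on a ball}\label{subsec:Ball}

\begin{prop}\label{prop:Ball}
Let $k\ge1$, $\eta>0$ and $0<u\le\frac34$, and fix $X_0$. Outside an event of probability at most $4ne^{-mu^2}$,
\[
    \norm{\Qh(X)-Q(X)}<u+8k\gamma\eta\qquad\text{for all $X$ with }\norm{X-X_0}\le\eta .
\]
\end{prop}
\begin{proof}
Define the projections
\[
    (L_j,U_j):=\begin{cases}
        \big(\hat P_j(X_0),\hat P_j(X_0)\big)&\text{if }\abs{\xi_j(X_0)}>\eta,\\
        (0,I)&\text{if }\abs{\xi_j(X_0)}\le\eta .
    \end{cases}
\]
These pairs are independent and identically distributed. By \eqref{eq:Margin}, $\EV{U_j}-\EV{L_j}=pI$ with $p\le8k\gamma\eta$.

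Let $\norm{X-X_0}\le\eta$. Then $\abs{\xi_j(X)-\xi_j(X_0)}\le\eta$ by \eqref{eq:Lip}, so in the first case $X$ and $X_0$ receive the same answer. In both cases, therefore,
\[
    L_j\preceq\hat P_j(X)\preceq U_j,\qquad\text{and so}\qquad\EV{L_j}\preceq Q(X)\preceq\EV{U_j}.
\]
Subtracting and averaging over $j$ gives
\begin{equation}\label{eq:Sandwich}
    \frac1m\sum_{j=1}^m\p{L_j-\EV{L_j}}-pI\ \preceq\ \Qh(X)-Q(X)\ \preceq\ \frac1m\sum_{j=1}^m\p{U_j-\EV{U_j}}+pI .
\end{equation}
The outer terms do not depend on $X$. Apply \eqref{eq:Bernstein} to the $U_j$ with the plus sign and to the $L_j$ with the minus sign.
\end{proof}

\subsection{Accuracy of $\hat X$ for all inputs (Uniform Result)}\label{subsec:Uniform}

We can now prove \cite[Theorem 3.3.1]{DWB} under its original hypothesis on $m$.

\begin{thm}\label{thm:Uniform}
Let $n\ge1$ and $\delta,D>0$, write $\epsilon=(\mu_1-\mu_2)\delta/8$, and suppose
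\begin{equation}\label{eq:mUniform}
    m\ge2\epsilon^{-2}\p{8\beta n\log\p{1+128\frac{\sqrt{2\beta n-1}}{2\sqrt{2\pi}}\epsilon^{-1}}+2\log(2)+D}.
\end{equation}
Outside an event of probability at most $e^{-D}$, every $X\in\Proj_\F(1,2n)$ satisfies $\|\hat X-X\|<\delta$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:Error} it is enough to show that, with probability at least $1-e^{-D}$,
\begin{equation}\label{eq:Goal}
    \norm{\Qh(X)-Q(X)}<4\epsilon\qquad\text{for all }X .
\end{equation}

Let $k\ge1$. Choose $u=2\epsilon$ and $\eta=\delta/(32k)$, so that $u+8k\gamma\eta=4\epsilon$. Applying Proposition~\ref{prop:Ball} at each point of $\cl N_\eta$, we find that \eqref{eq:Goal} fails with probability at most
\[
    4n\,(1+64k/\delta)^{4k}\,e^{-4m\epsilon^2}.
\]
Let $\Lambda$ be the first logarithm in \eqref{eq:mUniform}. Since $\epsilon\le\delta\le1$ and $2k-1\ge k$, we have $e^\Lambda\ge1+8\sqrt k/\delta$, and hence $e^{2\Lambda}\ge1+64k/\delta\ge4n$. The failure probability is thus at most $\exp(10k\Lambda-4m\epsilon^2)$, which is less than $e^{-D}$ by \eqref{eq:mUniform}.

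Only the plane $\R^2$ remains, where $\Lambda=0$. Here $P_j$ projects onto a line whose angle $\theta_j$ is uniform in $[0,\pi]$. Let $\Delta$ be the supremum distance between the empirical and the true distribution functions of these angles. We use two classical facts. Koksma's inequality \cite[Chapter 2, Theorem 5.1]{KN} says that $|\frac1m\sum_jf(\theta_j)-\mathbb Ef(\theta_1)|\le V\Delta$ if $f$ has total variation $V$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} says that $\Prob{\Delta\ge\epsilon}\le2e^{-2m\epsilon^2}$, and this is less than $e^{-D}$ by \eqref{eq:mUniform}.

If $Z$ projects onto the line at angle $\zeta$, then $\tra[\hat P_j(X)Z]=f(\theta_j)$, where $f(\theta)$ switches at most twice between $\cos^2(\theta-\zeta)$ and $\sin^2(\theta-\zeta)$. The smooth pieces contribute $2$ to the variation and each jump at most $1$. Hence $|\tra[(\Qh(X)-Q(X))Z]|\le4\Delta$ for all $X$ and $Z$, and \eqref{eq:Goal} holds whenever $\Delta<\epsilon$.
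\end{proof}

For $n\ge2$, $\delta\le1$ and $D=n$, inequality \eqref{eq:Gap} shows that \eqref{eq:mUniform} holds once $m\ge C\delta^{-2}n^2\log(\delta^{-1}n)$, with an absolute constant $C$. The guarantee of \cite{DWB} for faulty answers follows as well.

\begin{cor}
Assume \eqref{eq:mUniform}. Outside an event of probability at most $e^{-D}$, the following holds for all $X$ and all $\tau\ge0$. If $\tilde X$ is computed by (PEP) after at most $\tau m$ of the answers for $X$ have been changed, then $\|\tilde X-X\|<\delta+2\gamma^{-1}\tau$.
\end{cor}
\begin{proof}
Changing the $j$th answer adds $\pm(2P_j-I)/m$ to $\Qh(X)$, and this matrix has norm $1/m$. Combine \eqref{eq:Goal} with Lemma~\ref{lem:Error}.
\end{proof}

\subsection{A near-linear number of questions}\label{subsec:Linear}

Inequality \eqref{eq:Bernstein} ignores the fact that $\xi_j(Z)$ is typically of size $n^{-1/2}$. To exploit this, we bracket the numbers $\tra[\hat P_j(X)Z]-\half=\pm\xi_j(Z)$, whose modulus does not depend on $X$. We need a consequence of the well-known sub-Gaussian behavior of the Beta distribution \cite{MA}, which we prove directly.

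\begin{lem}\label{lem:Scalar}
Let $W_1,\dots,W_m$ be independent copies of a real random variable $W$ such that $\abs{W}$ has the law of $\abs{\xi}$ from Lemma~\ref{lem:Mean}. Then for $u>0$ and either sign,
\[
    \mathbb P\Big\{\pm\frac1m\sum_{j=1}^m\p{W_j-\EV{W}}\ge u\Big\}\le e^{-kmu^2}.
\]
\end{lem}
\begin{proof}
The variable $4W^2$ has the law $\BetaDist(\half,k)$, so
\[
    \EV{(2W)^{2r}}=\prod_{i=1}^r\frac{2i-1}{2k+2i-1}\le\frac{(2r)!}{r!\,(4k)^r}.
\]
Let $W'$ be an independent copy of $W$ and $\lambda\in\R$. Jensen's inequality, the symmetry of $W-W'$ and the convexity of $\cosh$ give
\[
    \EV{e^{\lambda(W-\mathbb EW)}}\le\EV{\cosh(\lambda(W-W'))}\le\EV{\cosh(2\lambda W)}\le e^{\lambda^2/(4k)} .
\]
The exponential Markov inequality with $\lambda=\pm2ku$ proves the claim.
\end{proof}

\begin{thm}\label{thm:Linear}
Let $\beta n\ge1$ and $\delta,D>0$. The conclusion of Theorem~\ref{thm:Uniform} remains true if \eqref{eq:mUniform} is replaced by
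\[
    m\ge263\,\delta^{-2}\p{8\beta n\log\p{1+64\beta n\,\delta^{-1}}+\log(2)+D}.
\]
\end{thm}
\begin{proof}
Keep $\epsilon=\gamma\delta/8$ and $\eta=\delta/(32k)$, and put $u=7\epsilon/4$. Fix $X_0,Z_0\in\cl N_\eta$ and define
\[
    W_j^\pm:=\begin{cases}
        \tra[\hat P_j(X_0)Z_0]-\half&\text{if }\abs{\xi_j(X_0)}>\eta,\\
        \pm\abs{\xi_j(Z_0)}&\text{if }\abs{\xi_j(X_0)}\le\eta .
    \end{cases}
\]
Then $W_j^-\le\tra[\hat P_j(X)Z_0]-\half\le W_j^+$ whenever $\norm{X-X_0}\le\eta$, and $\mathbb E[W_j^+-W_j^-]\le8k\gamma\eta=2\epsilon$ by \eqref{eq:Margin}. As in \eqref{eq:Sandwich}, all such $X$ satisfy
\[
    \frac1m\sum_{j=1}^m\p{W_j^--\mathbb EW_j^-}-2\epsilon\le\tr{(\Qh(X)-Q(X))Z_0}\le\frac1m\sum_{j=1}^m\p{W_j^+-\mathbb EW_j^+}+2\epsilon .
\]
Since $|W_j^\pm|=\abs{\xi_j(Z_0)}$, Lemma~\ref{lem:Scalar} applies to both sums. Hence, outside an event of probability at most $2\abs{\cl N_\eta}^2e^{-kmu^2}$, the matrix $M=\Qh(X)-Q(X)$ satisfies $\abs{\tr{MZ_0}}<15\epsilon/4$ for all $X$ and all $Z_0\in\cl N_\eta$. By \eqref{eq:Gap} we have $ku^2\ge49\delta^2/(4096\pi)\ge\delta^2/263$, so \eqref{eq:Net} and the hypothesis on $m$ bound this probability by $e^{-D}$.

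Finally, choose $Z$ with $\abs{\tr{MZ}}=\norm{M}$ and $Z_0\in\cl N_\eta$ with $\norm{Z-Z_0}\le\eta\le1/32$. By \eqref{eq:Lip}, $\norm{M}<15\epsilon/4+\norm{M}/16$. This is \eqref{eq:Goal}, and Lemma~\ref{lem:Error} completes the proof.
\end{proof}

\end{document}
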